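\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\sS}{\mathsf S}
\newcommand{\sE}{\mathsf E}
\newcommand{\sI}{\mathsf I}
\newcommand{\sR}{\mathsf R}
\newcommand{\sD}{\mathsf D}

\title{Near-optimal incentives with a unique equilibrium:\\
A cycle criterion for Stackelberg mean field games,\\
and the risk-neutral SIR and SEIRD models}
\author{Claude}
\date{Autonomous unpublished manuscript}

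\begin{document}
\maketitle

\begin{abstract}
The problem of a principal who contracts with a mean field of agents is known to reduce to McKean--Vlasov control when the principal may choose among the agents' equilibria. Aurell, Carmona, Dayan{\i}kl{\i} and Lauri\`ere state the same reduction, on a finite state space, for a principal restricted to contracts with exactly one equilibrium. We show that this statement fails under their hypotheses, and we prove it in two settings, for every time horizon and without assuming that the game is monotone.

In the first setting the coefficients are regular and the rates are positive on the edges of the transition graph. The agents interact through a finite dimensional aggregate of their states and of those actions that do not affect their own transitions. We assume that the products of the minimal rates along the cycles of a suitable strongly connected subgraph identify this aggregate. The reduction then holds for risk-neutral agents. If every change of the aggregate raises one of these products, it holds for every continuous, strictly increasing utility that is unbounded below. The second setting consists of the SIR and SEIRD models with contact factor control and risk-neutral agents, with or without loss of immunity. All our contracts depend only on the agent's own path. They use large payments on rare events.
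\end{abstract}

\noindent{\small\textbf{AMS subject classifications.} 91A16, 91A65, 91B43, 92D30, 60J27.}

\section{Introduction}

A regulator who designs incentives for a large population needs to predict the population's response. When the agents play a game among themselves, one policy can lead to several Nash equilibria, and the regulator has no obvious way to choose among them. Most of the literature on Stackelberg mean field games (MFGs) grants the regulator this choice. Its problem is then equivalent to an optimal control problem with forward dynamics, whose value we denote by $\widetilde V$.

Aurell, Carmona, Dayan{\i}kl{\i} and Lauri\`ere \cite{ACDL} use a more demanding formulation. A policy is admissible only if it has exactly one equilibrium, and $V$ is the regulator's value over such policies. Their reduction $V=\widetilde V$ \cite[Prop.~2.9]{ACDL} is the basis of their numerical method. For its proof they refer to Carmona and Wang \cite{CW}, where the principal selects the equilibrium. That argument gives $\widetilde V\le V$. The reverse inequality requires nearly optimal contracts that have no second equilibrium. In this paper we construct such contracts, and we show that they do not always exist.

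\subsection{The SIR model with contact factor control}

In the SIR model of \cite{ACDL}, a susceptible agent with contact factor $a\in[0,1]$ is infected at rate $\beta a\theta_t$, where $\theta_t$ is the total contact factor of the infected population. The regulator can induce caution by fining infections. The strength of this incentive depends on beliefs. An agent who expects a large wave also expects to be infected later anyway, and so has less reason to be careful now. Such beliefs reinforce themselves, which is the obstacle to uniqueness.

The regulator could counter this by paying the susceptible more when the prevalence is high. In the model, however, a payment may depend only on the agent's own path. Our starting point is that this path carries information about the population. Suppose that a large prize is paid for infections occurring during a few very short time slots. This hardly changes the epidemic. Its expected value to a susceptible agent is proportional to $\theta_t$, so it acts as a payment indexed on the prevalence.

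In a general model, linear functions of $\theta_t$ are not enough for our purposes. If the transition graph has cycles, the principal can attach a fine to a rapid passage around a closed walk. The expected fine is then proportional to a product of rates, and sums of such products can approximate arbitrary functions of the mean field.

\subsection{Related literature}

\subsubsection{Contract theory and Stackelberg MFGs}
Sannikov's method \cite{San} was extended to a mean field of agents in \cite{EMP}, and to finite state spaces in \cite{CW}. Djete \cite{Dje} proves convergence and existence results for diffusion models. In these mean field papers the principal selects the equilibrium. A leader who anticipates the worst equilibrium is studied by Guo, Hu and Zhang \cite{GHZ} in discrete time, and by Li, Zhang and Zhu \cite{LZZ} for finitely many followers in continuous time. They reformulate worst-case problems over approximate equilibria. We work with exact equilibria and ask when the power to select one has no value.

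\subsubsection{Uniqueness in finite state and epidemic MFGs}
Uniqueness for long horizons usually rests on monotonicity \cite{LL}; see \cite{CDF} for finite state games with non-separable Hamiltonians, and \cite{CDFP} for a two-state game with several equilibria. Contact rate games are studied in \cite{EHT}, and \cite{OR} proves uniqueness in an SI game without a regulator. For a Stackelberg SIR model without terminal payments, Liu and Dayan{\i}kl{\i} \cite{LD} obtain uniqueness of the agents' equilibrium on short horizons. They note that much of the earlier literature assumes it.

\subsubsection{Unique implementation}
Unwanted equilibria in contracts with several agents were discussed by Mookherjee \cite{Moo}, and Ma \cite{Ma} removes them by enlarging the mechanism. We borrow three ideas from economics. The first is to insure agents against the behavior of the others \cite{DS,Wey}. In those papers the payments depend directly on that behavior. The second is to extract information through large bets \cite{CM}. The third is Mirrlees' observation that severe punishments on rare events cost little \cite{Mir}. Products of rates along cycles are classical invariants of Markov chains, see \cite{CL}.

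\subsection{Contributions and paper structure}

Our main result, Theorem~\ref{th:main}, concerns regular models with positive rates in which the interaction involves only the actions of agents who cannot affect their own transitions. If the cycle products identify the mean field and the agents are risk-neutral, then every equilibrium of every contract can be approximated by the unique equilibrium of a bounded contract, at arbitrarily small cost. Iterated best responses converge to it geometrically. Under a stronger identification condition the same holds for every continuous, strictly increasing utility that is unbounded below. This includes all strictly increasing concave utilities on $\RR$. No sign or size restriction is placed on the interaction. The first identification condition is generic on graphs with enough cycles (Proposition~\ref{prop:generic}), and it cannot simply be dropped (Proposition~\ref{prop:gap}).

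The epidemic models of \cite{ACDL} satisfy neither our general hypotheses nor those of \cite[Prop.~2.9]{ACDL}, because the infection rate can vanish. When immunity is permanent they also have no cycles. Theorem~\ref{th:epi} proves $V=\widetilde V$ for these models, with risk-neutral agents as in \cite{ACDL}, by a different argument.

Section~\ref{sec:model} presents the general model and its analysis. Section~\ref{sec:epi} treats the epidemic models, and Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

Fix a horizon $T>0$, the state space $\mathcal X=\{1,\dots,m\}$, the action space $A=[0,1]$, an initial law $p^0$, and a directed graph $G$ on $\mathcal X$ without loops. We use the $\ell^1$ norm on $\RR^m$. Let $\Omega$ be the set of right-continuous paths in $\mathcal X$ with finitely many jumps, all along edges of $G$. Let $X$ be the canonical process, $(\mathcal F_t)$ its filtration, and $N_t(j)$ the number of jumps into $j$ up to time $t$.

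An \emph{intensity} is a bounded predictable process $\nu$ with values in $\RR_+^m$ such that $\nu_t(j)=0$ unless $(X_{t-},j)\in G$. It determines a law $\QQ^\nu$ under which $X_0$ has law $p^0$ and $N-\int_0^\cdot\nu_t\,dt$ is a martingale. The reference law $\PP$, with expectation $\EE$, has intensity $1$ on every edge. The density $d\QQ^\nu/d\PP$ is at most $e^{mT}(1\vee\sup|\nu|)^{|N_T|}$, so all its moments are bounded in terms of $\sup|\nu|$.

We write $\mathcal H^2$ for the predictable $\RR^m$-valued processes $Z$ with $\EE\int_0^T|Z_t|^2dt<\infty$ and $Z_t(j)=0$ unless $(X_{t-},j)\in G$. Finally, $\Lambda$ is the set of bounded measurable maps from $[0,T]$ to $\RR_+^m$.

\subsection{The Stackelberg game in a general setting}

The joint law $\rho$ of actions and states enters the model through the \emph{aggregate} $\theta=\int\varphi\,d\rho$. Here $\varphi:A\times\mathcal X\to\Theta$ is continuous, and $\Theta\subset\RR^d$ is compact and convex with nonempty interior. Dependence on the whole state distribution corresponds to $d=m-1$.

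An agent in state $i$ jumps to $j$ at rate $q_{ij}(t,a,\theta)\ge0$, with $q_{ij}=0$ off $G$. The agent pays the running cost $f_i(t,a,\theta;\ell)$, where $\ell\in\RR^m_+$ is set by the principal. We write $q_i=(q_{ij})_j$ and
\[
H_i(t,z,a,\theta;\ell)=f_i(t,a,\theta;\ell)+q_i(t,a,\theta)\cdot z,
\qquad \hat H_i=\min_{a\in A}H_i .
\]

A \emph{policy} is a pair $(\lambda,\xi)\in\Lambda\times\Xi$, where $\Xi$ is a class of $\mathcal F_T$-measurable payments specified below. Given a measurable flow $\theta:[0,T]\to\Theta$, a predictable $A$-valued strategy $\alpha$ induces the law $\QQ^{\alpha,\theta}$ with intensity $q_{X_{t-}}(t,\alpha_t,\theta_t)$. Its cost to the agent is
\[
J(\alpha,\theta)=\EE^{\alpha,\theta}\Big[\int_0^Tf_{X_t}(t,\alpha_t,\theta_t;\lambda_t)\,dt-U(\xi)\Big].
\]

\begin{definition}
A pair $(\alpha,\theta)$ is an \emph{equilibrium} of $(\lambda,\xi)$ if $\alpha$ minimizes $J(\cdot,\theta)$ and $\theta_t=\EE^{\alpha,\theta}[\varphi(\alpha_t,X_t)]$ for a.e.\ $t$. Two equilibria are identified if their flows agree a.e.\ and their strategies agree $dt\otimes d\QQ^{\alpha,\theta}$-a.e. A policy is \emph{admissible} if it has exactly one equilibrium.
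\end{definition}

At an equilibrium in which $X_t$ has law $p_t$, the principal's cost is
\[
J_0=\int_0^T\big(c_0(t,p_t)+f_0(t,\lambda_t)\big)dt+C_0(p_T)+\EE^{\alpha,\theta}[\xi].
\]
Following \cite{ACDL}, $V(\kappa)$ is the infimum of $J_0$ over the admissible policies whose equilibrium satisfies $J\le\kappa$.

The forward problem has controls $\lambda\in\Lambda$, $Z\in\mathcal H^2$ and an $\mathcal F_0$-measurable $Y_0$. Its dynamics are
\begin{equation}\label{eq:fwd}
\begin{gathered}
Y_t=Y_0-\int_0^t\hat H_{X_{s-}}(s,Z_s,\theta_s;\lambda_s)\,ds+\int_0^tZ_s\cdot dN_s,\\
\alpha_t=\hat a_{X_{t-}}(t,Z_t,\theta_t;\lambda_t),\qquad
\theta_t=\EE^{\alpha,\theta}[\varphi(\alpha_t,X_t)],
\end{gathered}
\end{equation}
where $\hat a_i$ minimizes $H_i$. This is the forward system of \cite{ACDL}, written in terms of the jump sizes of $Y$. The value $\widetilde V(\kappa)$ is the infimum of $J_0$ over the solutions of \eqref{eq:fwd} such that $\EE[Y_0]\le\kappa$ and $Y_T=-U(\xi)$ for some $\xi\in\Xi$.

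\subsection{Analysis of the Stackelberg game}

\begin{hypothesis}[Regularity]\label{h:reg}\leavevmode
\begin{itemize}
\item[(i)] The functions $q_{ij}$ and $f_i$, and their first derivatives in $(a,\theta)$, are continuous, with $\theta$ ranging over a neighborhood of $\Theta$. The functions $c_0,f_0,C_0$ are continuous and bounded below.
\item[(ii)] $H_i$ has a unique minimizer $\hat a_i(t,z,\theta;\ell)$ in $A$. Uniformly in $t$ and in bounded $\ell$,
\[
|\hat a_i(t,z,\theta;\ell)-\hat a_i(t,z',\theta';\ell)|\le C|z-z'|+C(1+|z|)|\theta-\theta'|.
\]
\item[(iii)] $U:\RR\to\RR$ is continuous, strictly increasing and unbounded below.
\item[(iv)] Either {\rm(B)} $\Xi$ is the set of bounded payments, or {\rm(L)} $\Xi=\{\xi:U(\xi)\in L^2(\PP)\}$, $U$ is onto, and $|U^{-1}(y)|\le C(1+|y|^r)$ for some $r\in[1,2)$.
\end{itemize}
\end{hypothesis}

Part (ii) holds when $q$ is affine in $a$, $f$ is strongly convex in $a$, and $\partial_af$ is Lipschitz in $\theta$, uniformly in $t$ and in bounded $\ell$. We call this the \emph{affine-convex case}. The next statement is the known part of the reduction, see \cite[Lemma~3.4, Thms.~3.6 and 3.7]{CW}.

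\begin{proposition}\label{prop:known}
Assume Hypothesis~\ref{h:reg}. For every policy and every flow $\theta$, the first equation in \eqref{eq:fwd} has a unique square integrable solution $(Y,Z)$ with $Y_T=-U(\xi)$. For every strategy $\alpha$,
\begin{equation}\label{eq:verif}
J(\alpha,\theta)=\EE[Y_0]+\EE^{\alpha,\theta}\int_0^T\big(H_{X_{t-}}(t,Z_t,\alpha_t,\theta_t;\lambda_t)-\hat H_{X_{t-}}(t,Z_t,\theta_t;\lambda_t)\big)dt .
\end{equation}
Consequently $\widetilde V(\kappa)$ is the infimum of $J_0$ over all policies and all their equilibria with $J\le\kappa$, and $\widetilde V(\kappa)\le V(\kappa)$.
\end{proposition}

The inequality can be strict. The following example satisfies all the hypotheses of \cite[Prop.~2.9]{ACDL}.

\begin{proposition}\label{prop:gap}
Let the states be $x=\pm1$, with $p^0$ uniform, $T=1$, $\varphi(a,x)=x$ and $U(\xi)=\xi$. Let both rates equal $1+a$, and let
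\[
f_x=\tfrac12\big(a-\tfrac12\big)^2-100\,x\theta,\qquad c_0(t,p)=101\,\big(p(1)-p(-1)\big)^2,\qquad f_0=C_0=0 .
\]
There is $c>0$ such that $\widetilde V(\kappa)=-\kappa$ and $V(\kappa)\ge c-\kappa$ for all $\kappa$, in both cases {\rm(B)} and {\rm(L)}.
\end{proposition}

We now give conditions that exclude such a gap. Call a state $i$ \emph{passive} if $q_i$ does not depend on $a$ and $\hat a_i$ does not depend on $\theta$. Then $\hat a_i=\hat a_i(t;\ell)$. The infected state of the SIR model is an example: the action taken there matters to the other agents, but not to the agent's own recovery. Let $G_0$ be the set of edges $(i,j)\in G$ such that $i$ is passive or $\partial_aq_{ij}$ vanishes nowhere.

\begin{hypothesis}[Structure of the interaction]\label{h:str}\leavevmode
\begin{itemize}
\item[(i)] $q_{ij}>0$ for $(i,j)\in G$, and the graph $(\mathcal X,G_0)$ is strongly connected.
\item[(ii)] If $i$ is not passive, then $\varphi(\cdot,i)$ is constant.
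\end{itemize}
\end{hypothesis}

The \emph{weight} of a closed walk $w$ in $G_0$ is
\[
\pi_w(t,\theta)=\prod_{(i,j)\in w}\ \min_{a\in A}q_{ij}(t,a,\theta),
\]
with edges counted with multiplicity. Let $\mathcal O$ be the finite set of simple directed cycles of $G_0$.

\begin{hypothesis}[Identification by cycles]\label{h:id}
For every $t\in[0,T]$:
\begin{itemize}
\item[(i)] the map $\theta\mapsto(\pi_w(t,\theta))_{w\in\mathcal O}$ is injective on $\Theta$, and its differential is injective at each point of $\Theta$;
\item[(ii)] for all $\theta\ne\theta'$ in $\Theta$ there is $w\in\mathcal O$ with $\pi_w(t,\theta)>\pi_w(t,\theta')$.
\end{itemize}
\end{hypothesis}

\begin{theorem}\label{th:main}
Assume Hypotheses~\ref{h:reg}, \ref{h:str} and \ref{h:id}(i). Assume also that $U(\xi)=\xi$ or that Hypothesis~\ref{h:id}(ii) holds. Take any policy, any one of its equilibria, and $\varepsilon>0$. Then there is a policy with continuous $\lambda$ and bounded $\xi$ such that:
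\begin{itemize}
\item[(a)] it has exactly one equilibrium, and iterated best responses converge geometrically to its flow from every initial flow;
\item[(b)] the agent's equilibrium cost is unchanged, and the principal's cost increases by at most $\varepsilon$;
\item[(c)] the equilibrium law of $X$ changes by at most $\varepsilon$ in total variation.
\end{itemize}
In particular, $V(\kappa)=\widetilde V(\kappa)$ for every $\kappa$.
\end{theorem}

The iteration in (a) maps $\theta$ to $(\EE^{\alpha,\theta}[\varphi(\alpha_t,X_t)])_t$, where $\alpha$ is the best response to $\theta$. Under the hypotheses of the theorem, a principal who evaluates each policy at its worst equilibrium also has the value $\widetilde V$.

Hypothesis~\ref{h:id}(i) is generic when there are enough cycles.

\begin{proposition}\label{prop:generic}
Assume Hypotheses~\ref{h:reg} and \ref{h:str} in the affine-convex case, with rates of class $C^2$ and $|G_0|-m+1\ge2d+2$. Multiply each rate $q_e$, $e\in G_0$, by $\exp(v_e\cdot\theta)$. For Lebesgue-a.e.\ $(v_e)\in(\RR^d)^{G_0}$ the resulting model satisfies Hypothesis~\ref{h:id}(i), so that $V=\widetilde V$ for risk-neutral agents. The dimension condition holds when $G_0$ is complete, $m\ge4$ and $d=m-1$.
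\end{proposition}

\begin{remark}
The example of Proposition~\ref{prop:gap} satisfies Hypotheses~\ref{h:reg} and \ref{h:str}. If its rates are multiplied by $e^{v\theta}$, the gap disappears for every $v\ne0$, however small.

For an example of Hypothesis~\ref{h:id}(ii), take the complete graph on $m\ge3$ states, and let $\theta$ be the state distribution $p$. Let $q_{k,k+1}=(1+a)e^{vp(k)}$, with indices modulo $m$ and $v\ne0$, and let all other rates be $1+a$. The cycle $k\to k+1\to k$ has weight $e^{vp(k)}$, so both parts of the hypothesis hold. Theorem~\ref{th:main} then applies to all costs and utilities allowed by Hypothesis~\ref{h:reg}.
\end{remark}

\section{The epidemic models}\label{sec:epi}

\subsection{SIR and SEIRD dynamics}

We take the two models of \cite[Sec.~4]{ACDL}. In both, $\varphi(a,i)=a\one_{\{i=\sI\}}$, and an agent leaves $\sS$ at rate $\beta a\theta$. We call this jump an infection.
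\begin{itemize}
\item In the SIR model an infection leads to $\sI$. The other transitions are $\sI\to\sR$ at rate $\gamma$ and $\sR\to\sS$ at rate $\eta$.
\item In the SEIRD model an infection leads to $\sE$. There are two more transitions, $\sE\to\sI$ at rate $\epsilon$ and $\sI\to\sD$ at rate $\delta$.
\end{itemize}
The running cost in $\sS$ is $\frac{c_\lambda}2(\lambda_t^{\sS}-a)^2$. In the states $i=\sE,\sI,\sR$ it is $\frac12(\lambda^i_t-a)^2$ plus a constant depending on $i$. In $\sD$ it is constant and no action is taken. We take $U(\xi)=\xi$ and $\Xi=L^2(\PP)$. The principal's costs $c_0,f_0,C_0$ are any continuous functions that are bounded below.

Let $\star$ be the state entered upon infection, and let $Q$ be the generator of all the other transitions. Its row $\sS$ is zero. Write $S_t=p_t(\sS)$, $I_t=p_t(\sI)$, and so on. For $\lambda\in\Lambda$ and a measurable $a:[0,T]\to A$, let $p$ solve
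\begin{equation}\label{eq:ode}
\dot p_t=p_tQ+b_ta_tS_tI_t\,(e_\star-e_{\sS}),\qquad p_0=p^0,\qquad b_t=\beta\,(\lambda_t^{\sI}\wedge1),
\end{equation}
where $(e_i)$ is the canonical basis. Define
\[
\mathcal I(a,\lambda)=\int_0^T\Big(c_0(t,p_t)+f_0(t,\lambda_t)+\frac{c_\lambda}2(\lambda_t^{\sS}-a_t)^2S_t+\sum_{i\ne\sS}p_t(i)\min_Af_i(\cdot\,;\lambda_t)\Big)dt+C_0(p_T).
\]
Minimizing $\mathcal I$ is the deterministic control problem behind the semi-explicit solution in \cite[Prop.~4.1]{ACDL}. The proof given there assumes that the agents' equilibrium is unique.

\subsection{Contracts with a unique equilibrium}

\begin{theorem}\label{th:epi}
In either model, let $T,\beta,\gamma,\epsilon,c_\lambda>0$, $\eta,\delta\ge0$ and $p^0(\sS),p^0(\sI)>0$. Then
\[
V(\kappa)=\widetilde V(\kappa)=\inf_{a,\lambda}\mathcal I(a,\lambda)-\kappa .
\]
More precisely, fix $(a^*,\lambda)$ with $\inf_t\lambda_t^{\sI}>0$. There is $C$ such that, for all small $\tau>0$, there are deterministic functions $r_i$ and $\zeta$, bounded by $C/\tau$, for which the payment
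\begin{equation}\label{eq:epixi}
\xi=-\kappa+\int_0^Tr_{X_t}(t)\,dt-\sum_{\text{infection times }t}\zeta_t
\end{equation}
makes $(\lambda,\xi)$ admissible. At its equilibrium the agent's cost is $\kappa$. The susceptible agents use a deterministic contact factor $a^\circ$, equal to $a^*$ outside a set of times of measure at most $C\tau$. The principal's cost is $\mathcal I(a^\circ,\lambda)-\kappa$.
\end{theorem}

If $c_0$ and $C_0$ are Lipschitz in $p$, as in \cite{ACDL}, the loss relative to $(a^*,\lambda)$ is therefore $O(\tau)$.

\section{Conclusions}\label{sec:concl}

Requiring a unique equilibrium can raise the principal's cost. It does not do so under the hypotheses of Theorem~\ref{th:main}, or in the risk-neutral SIR and SEIRD models. In these cases the forward problem solved numerically in \cite{ACDL} has the correct value.

We do not claim that the infimum defining $V$ is attained. Our payments grow without bound as the loss tends to zero, so the constructions do not apply under limited liability. We also leave open whether Hypothesis~\ref{h:id}(ii) is needed for risk-averse agents, and whether Hypothesis~\ref{h:str}(ii) can be relaxed.

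\appendix

\section{Proofs for Section~\ref{sec:model}}

When $\lambda$ is fixed we abbreviate $H_t(z,a,\theta)=H_{X_{t-}}(t,z,a,\theta;\lambda_t)$, and likewise $\hat H_t$, $\hat a_t$ and $q_t$. Let $d_t(\QQ,\QQ')=\sup_{F\in\mathcal F_t}|\QQ(F)-\QQ'(F)|$. We will use the standard bound
\begin{equation}\label{eq:tv}
d_t(\QQ^\nu,\QQ^{\nu'})\le\EE^{\QQ^\nu}\int_0^t|\nu_s-\nu'_s|\,ds .
\end{equation}
To see it, construct both processes by thinning the same Poisson measures. Until they separate, they do so at rate $|\nu_s-\nu_s'|$.

\subsection{Proofs of Propositions~\ref{prop:known} and \ref{prop:gap}}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
A backward equation driven by a jump Markov process with bounded rates has a unique square integrable solution if its terminal condition is square integrable and its driver is uniformly Lipschitz in $z$ and bounded at $z=0$ \cite{CF}. This applies once $N$ is compensated under $\PP$. By the Cauchy--Schwarz inequality, $\EE^{\alpha,\theta}\int_0^T|Z_t|dt<\infty$. Hence $\int Z\cdot(dN-q_t(\alpha_t,\theta_t)dt)$ is a $\QQ^{\alpha,\theta}$-martingale, and taking expectations gives \eqref{eq:verif}.

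Thus $\alpha$ is optimal if and only if $\alpha_t=\hat a_t(Z_t,\theta_t)$, $dt\otimes d\QQ^{\alpha,\theta}$-a.e., and its cost is then $\EE[Y_0]$. So the equilibria are exactly the solutions of \eqref{eq:fwd} with $Y_T=-U(\xi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $\|\cdot\|$ be the norm of $L^2(0,1)$. The law $\QQ^\alpha$ does not depend on $\theta$; put $m^\alpha_t=\EE^\alpha[X_t]$. At an equilibrium with $J\le\kappa$,
\[
J_0\ge\mathcal L-\kappa,\qquad\mathcal L:=\tfrac12\EE^\alpha\int_0^1\big(\alpha_t-\tfrac12\big)^2dt+\|\theta\|^2 .
\]
The payment $\xi=-\kappa$ has the equilibrium $\alpha=\frac12$, $\theta=0$. Hence $\widetilde V(\kappa)=-\kappa$. It remains to show that every $\xi\in L^2(\PP)$ has an equilibrium with $\mathcal L\ge c$.

We use the potential structure of the game, as in \cite{LL}. Let $\mathcal K$ be the compact set of $4$-Lipschitz maps from $[0,1]$ to $[-1,1]$. It contains every $m^\alpha$. We have
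\[
J(\alpha,\theta)+50\|\theta\|^2=F(\alpha)+50\|\theta-m^\alpha\|^2,\qquad F(\alpha):=J(\alpha,0)-50\|m^\alpha\|^2 .
\]
The minimum over $\alpha$ is attained by Proposition~\ref{prop:known}, and it is continuous in $\theta$. So this expression has a joint minimizer $(\alpha,\theta)$ with $\theta\in\mathcal K$. Then $\theta=m^\alpha$, the pair is an equilibrium, and $\alpha$ minimizes $F$. Therefore, for all $\alpha'$,
\begin{equation}\label{eq:pot}
J(\alpha',\theta)-J(\alpha,\theta)\ge50\|m^{\alpha'}-\theta\|^2 .
\end{equation}

Let $\bar\alpha_t=\one_{\{X_{t-}=-1\}}$. Set $\alpha'_t=\alpha_t$ if $\alpha_t\in\{0,1\}$, and $\alpha'_t=\bar\alpha_t$ otherwise. The Hamiltonian is quadratic in $a$, and $\alpha'$ differs from $\alpha$ only where the minimizer is interior. So the integrand in \eqref{eq:verif} for $\alpha'$ equals $\frac12(\alpha_t'-\alpha_t)^2\le\frac12$. By \eqref{eq:pot}, $\|m^{\alpha'}-\theta\|\le1/10$.

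All rates lie in $[1,2]$, so $d\QQ^{\bar\alpha}/d\QQ^\alpha$ is bounded in $L^2(\QQ^\alpha)$ by an absolute constant. By \eqref{eq:tv} and the Cauchy--Schwarz inequality,
\[
\|m^{\alpha'}-m^{\bar\alpha}\|\le2\,\EE^{\bar\alpha}\int_0^1\one_{\{\alpha_t\in\{0,1\}\}}dt\le C\sqrt{\mathcal L}.
\]
Finally, $m_t^{\bar\alpha}=(1-e^{-3t})/3\ge1/4$ for $t\ge1/2$, so $\|m^{\bar\alpha}\|>1/6$. The triangle inequality gives $1/6<(C+1)\sqrt{\mathcal L}+1/10$, with $C$ an absolute constant.
\end{proof}

\subsection{Preparation for Theorem~\ref{th:main}}

Assume Hypotheses~\ref{h:reg} and \ref{h:str}. Since the minimizer is unique, $\hat a_i$ is continuous. By the envelope theorem, $\hat H_i$ has the continuous derivatives $\nabla_z\hat H_i=q_i$ and $\nabla_\theta\hat H_i=\nabla_\theta H_i$, both evaluated at $\hat a_i$.

Let $\bar q=\sup|q_i|$. Let $\mathcal P$ be the set of Lipschitz flows $p$ of laws on $\mathcal X$ with $p_0=p^0$ and $|\dot p|\le2\bar q$. It is convex, and it is complete for $\|p-p'\|=\operatorname{ess\,sup}_t|\dot p_t-\dot p'_t|$. Given $\lambda$, put
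\[
\theta^p_t=\sum_ip_t(i)\varphi_i(t),
\]
where $\varphi_i(t)=\varphi(\hat a_i(t;\lambda_t),i)$ if $i$ is passive, and $\varphi_i(t)$ is the constant value of $\varphi(\cdot,i)$ otherwise. The aggregate generated by any best response is $\theta^p$, where $p\in\mathcal P$ is its flow of marginals. In particular, every equilibrium flow has this form.

\begin{lemma}\label{lem:contr}
For every $L$ there is $\varsigma>0$ with the following property. Let $(\nu^p)_{p\in\mathcal P}$ be intensities with $|\nu^p|\le\bar q$ and
\[
|\nu_t^p-\nu_t^{p'}|\le L|p_t-p'_t|+\varsigma\|p-p'\|\qquad dt\otimes d\PP\text{-a.e.}
\]
Let $\Phi(p)\in\mathcal P$ be the flow of marginals of $\QQ^{\nu^p}$. Then $\Phi$ is a contraction for an equivalent norm.
\end{lemma}

\begin{proof}
Call the right-hand side $\Delta_t$. The derivative of $\Phi(p)$ at time $t$ is the expectation of $\sum_j\nu^p_t(j)(e_j-e_{X_{t-}})$ under $\QQ^{\nu^p}$. By \eqref{eq:tv}, the derivatives of $\Phi(p)$ and $\Phi(p')$ differ by at most $2\Delta_t+4\bar q\int_0^t\Delta_sds$. With $\|p-p'\|_\mu=\operatorname{ess\,sup}_te^{-\mu t}|\dot p_t-\dot p_t'|$, this gives
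\[
\|\Phi(p)-\Phi(p')\|_\mu\le(2+4\bar qT)\big(L/\mu+\varsigma e^{\mu T}\big)\|p-p'\|_\mu .
\]
Choose $\mu$ large and then $\varsigma$ small.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $D_t=D_T+\int_t^T(\nu_s\cdot B_s+r_s)ds-\int_t^TB_s\cdot dN_s$, where $D$ is adapted, $B\in\mathcal H^2$, and the intensity $\nu$ is positive on the edges of $G$. Then $|D|$ and all $\frac12|B(j)|$ are bounded a.e.\ by $\|D_T\|_\infty+T\|r\|_\infty$.
\end{lemma}

\begin{proof}
We have $D_t=\EE^{\QQ^\nu}[D_T+\int_t^Tr_sds\mid\mathcal F_t]$, and $\QQ^\nu$ is equivalent to $\PP$. This bounds $D$. At a jump into $j$, the process $D$ jumps by $B(j)$. So the predictable set where $\frac12|B(j)|$ exceeds the bound is null for $dN(j)\,d\PP$, and hence for $dt\otimes d\PP$.
\end{proof}

We apply this lemma through the identity $\hat H_t(z,\theta)-\hat H_t(z',\theta)=\nu\cdot(z-z')$, where $\nu$ is the average of $\nabla_z\hat H_t$ on the segment $[z',z]$. Taking $z'=0$ shows that a bounded payment has a bounded $Z$.

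\begin{lemma}\label{lem:red}
It suffices to prove Theorem~\ref{th:main} when the given policy has continuous $\lambda$ and bounded $\xi$.
\end{lemma}

\begin{proof}
Let $(Y,Z,\theta,\QQ)$ correspond to the given equilibrium. Take continuous, uniformly bounded $\lambda^n\to\lambda$ a.e. In case (B) put $Z^n=Z$. In case (L) put $Z^n_t=Z_t\one_{\{|Z_t|\le n,\,|N_{t-}|<n\}}$. Since $Z^n$ is bounded, Lemma~\ref{lem:contr} shows that \eqref{eq:fwd} with controls $(Y_0,Z^n,\lambda^n)$ has a solution $(Y^n,\theta^n,\QQ^n)$.

By Hypothesis~\ref{h:reg}, the intensities of $\QQ^n$ and $\QQ$ differ by at most
\[
C(1+|Z_t|)\big(d_t(\QQ^n,\QQ)+r^n_t\big),
\]
where the processes $r^n$ are uniformly bounded and tend to $0$ a.e. The function $t\mapsto\EE^\QQ|Z_t|$ is integrable. So \eqref{eq:tv} and Gronwall's lemma give $d_T(\QQ^n,\QQ)\to0$, and then $\theta^n\to\theta$ a.e.

It follows that $Y_T^n\to Y_T$, uniformly in case (B) and in $L^2(\PP)$ in case (L). In both cases $\xi^n=U^{-1}(-Y_T^n)$ is well defined and bounded for large $n$. It converges to $\xi$, uniformly or in $L^{2/r}(\PP)$ respectively. The densities of $\QQ^n$ converge in every $L^k(\PP)$, $k<\infty$. Hence the principal's costs converge. The agent's cost is $\EE[Y_0]$ for every $n$.
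\end{proof}

The next lemma is the only place where identification is used. Its first part is a case of Nachbin's theorem \cite{Nac}. Its second part is related, by duality, to Mikusi\'nski's theorem on bounded moments \cite{Mik}. For a real polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:poly}
Assume Hypothesis~\ref{h:id}(i). Fix $t$ and $\theta^*\in\Theta$, and let $y_w(\theta)=\pi_w(t,\theta)/\pi_w(t,\theta^*)$ for $w\in\mathcal O$. Every $h\in C^1(\Theta)$ is a $C^1$ limit of polynomials $P_k(y)$. If Hypothesis~\ref{h:id}(ii) holds and $h(\theta^*)=0$, then one can also require $|P_k|_1\to0$.
\end{lemma}

\begin{proof}
The map $y$ is an injective immersion of the compact set $\Theta$. Gluing local left inverses with a partition of unity gives a $C^1$ map $\Psi$ with $\Psi(y(\theta))=\theta$ on $\Theta$. Approximate $\Psi$ in $C^1$ by polynomials. This shows that the closure of the algebra generated by $y$ contains the coordinates of $\theta$. It therefore contains all polynomials in $\theta$, which are dense in $C^1(\Theta)$.

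Now assume (ii). Let $\mathcal S$ be the set of $C^1$ limits of sequences $P_k(y)$ with $|P_k|_1\to0$. It is a closed subspace. Since $|PP'|_1\le|P|_1|P'|_1$, the first part shows that $\mathcal S$ is an ideal of $C^1(\Theta)$.

Let $u>1$, and let $\chi\ge0$ be smooth and zero on $(-\infty,u]$. We claim that $\chi(y_w)\in\mathcal S$. Take $u'>\max(u,\sup y_w)$ and $K=\{z\in\mathbb C:|z|\le u\}\cup[u,u']$. This compact set has a connected complement. By Mergelyan's theorem \cite[Thm.~20.5]{Rud}, every function that is continuous on $K$ and holomorphic in its interior is a uniform limit of polynomials. Apply this to the function equal to $0$ on the disc and to $\chi'$ on $[u,u']$. By symmetry the coefficients can be taken real. The primitives $P_k$ that vanish at $0$ converge to $\chi$ in $C^1[0,u']$, and to $0$ uniformly on the disc. Since $u>1$, Cauchy's estimates give $|P_k|_1\to0$. This proves the claim.

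By (ii), at each $\theta\ne\theta^*$ one of the functions $\chi(y_w)$ is positive. If $h$ vanishes near $\theta^*$, a finite sum $s$ of such functions is positive on the support of $h$, so $h=s\cdot(h/s)\in\mathcal S$. If $h(\theta^*)=0$ and $\nabla h(\theta^*)=0$, cutting $h$ off on shrinking balls around $\theta^*$ approximates it in $C^1$. So again $h\in\mathcal S$.

Finally, suppose only that $h(\theta^*)=0$. By (i), $\nabla h(\theta^*)=\sum_wx_w\nabla y_w(\theta^*)$ for some numbers $x_w$. Put $P_k(y)=\sum_wx_w(y_w^k-1)/k$. Then $h-P_k(y)\in\mathcal S$ by the previous paragraph, and $|P_k|_1\to0$. Hence $h\in\mathcal S$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

By Lemma~\ref{lem:red}, we start from a policy $(\lambda,\xi^*)$ with $\lambda$ continuous and $\xi^*$ bounded. The given equilibrium has law $\QQ^*$, marginals $p^*$, and the continuous flow $\theta^*=\theta^{p^*}$. Its backward equation has a solution $(Y^*,\zeta)$, and we may take $\zeta$ bounded everywhere. Put
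\[
g_t(\theta)=\hat H_t(\zeta_t,\theta_t^*)-\hat H_t(\zeta_t,\theta).
\]
If the principal could add $\int_0^Tg_t(\theta_t)dt$ to the agent's terminal cost, then $Z$ would equal $\zeta$ for every flow $\theta$. The equilibrium equations would run forward in time and have a unique solution. We reproduce this extra cost by fines that depend only on $X$.

The construction has three parameters, chosen in this order: a small $\sigma\in(0,1)$, a large integer $n$, and a small $\tau$. Constants $C$ depend only on the model and the given equilibrium.

\medskip\noindent\textbf{Step 1: approximation by weights of walks.}
We claim that there is a finite set $\mathcal W$ of closed walks in $G_0$, each visiting every state, with the following property. There are bounded predictable processes $k^w$, deterministic step functions $b^w$, and $b_0>0$, such that $b^w\ge|k^w|+b_0$ and
\begin{equation}\label{eq:approx}
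\Big\|g_t-\sum_{w\in\mathcal W}k_t^w\pi_w(t,\cdot)\Big\|_{C^1(\Theta)}\le\sigma\qquad\text{on }[0,T]\times\Omega.
\end{equation}
Under Hypothesis~\ref{h:id}(ii) we can also require
\begin{equation}\label{eq:mass}
\sum_{w\in\mathcal W}b_t^w\pi_w(t,\theta_t^*)\le\sigma\qquad\text{for all }t .
\end{equation}

Fix a closed walk $w_0$ in $G_0$ through all states. Cycles can be inserted into $w_0$, so $\pi_{w_0}$ times any monomial in the cycle weights is the weight of a closed walk through all states. Write $g_t=g(t,X_{t-},\zeta_t)$. Here $g$ is a continuous map from a compact set into $C^1(\Theta)$, and $g(t,i,z)$ vanishes at $\theta^*_t$.

Fix $t_0$, and take a $\sigma/4$-net $g^1,\dots,g^K$ of the set of all $g(t_0,i,z)$. Apply Lemma~\ref{lem:poly} to $g^j/\pi_{w_0}(t_0,\cdot)$. It gives a finite sum $\sum_wk^{w,j}\pi_w(t_0,\cdot)$ within $\sigma/4$ of $g^j$. Under (ii) we may require $\sum_w|k^{w,j}|\pi_w(t_0,\theta_{t_0}^*)\le\sigma/(4K)$. Put $b^w=\sum_j|k^{w,j}|$. Put $k^w_t=k^{w,j}$, where $j$ is the first index such that $g^j$ is within $\sigma/4$ of $g(t_0,X_{t-},\zeta_t)$.

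By uniform continuity, \eqref{eq:approx} holds for $t$ near $t_0$. Under (ii), so does \eqref{eq:mass} with $\sigma/2$ in place of $\sigma$. Partition $[0,T]$ into finitely many intervals, each inside such a neighborhood, and add a small $b_0$ to every $b^w$. This proves the claim.

\medskip\noindent\textbf{Step 2: the audits.}
Let $t_j=jT/n$. For each index $\iota=(j,w)$, with $1\le j\le n-1$ and $w\in\mathcal W$, fix a time $s_\iota\in(t_j,t_{j+1})$, all of them distinct. Let $r_\iota$ be the length of $w$. For small $\tau$ the windows $[s_\iota,s_\iota+r_\iota\tau]$ are disjoint and contained in $[0,T]$. The \emph{stake} of the audit $\iota$ is
\[
k_\iota=\int_{t_{j-1}}^{t_j}(b_t^w+k_t^w)\,dt\ \ge\ b_0T/n .
\]
It is bounded and known before time $s_\iota$.

By a fixed rule, rotate $w$ into a walk $i_0\to\dots\to i_{r_\iota}$ that starts at $i_0=X_{s_\iota}$. Let $F_\iota$ be the event that the first $r_\iota$ jumps after $s_\iota$ follow this walk, the first within time $\tau$ of $s_\iota$ and each later one within time $\tau$ of the previous one. The agent will lose $k_\iota\tau^{-r_\iota}$ units of utility on $F_\iota$.

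The audit is \emph{running in stage} $l<r_\iota$ at time $t>s_\iota$ if exactly $l$ jumps occurred in $(s_\iota,t)$, all as prescribed, and the next deadline has not passed. This is a predictable condition. In stage $l$, define the action $a^\circ_t$ as follows. If $i_l$ is passive, it is $\hat a_{i_l}(t;\lambda_t)$. Otherwise it is the endpoint of $A$ that minimizes $q_{i_li_{l+1}}$. This endpoint does not depend on $(t,\theta)$, because $\partial_aq_{i_li_{l+1}}$ has a constant sign. Define
\[
H^\circ_t(z,\theta)=
\begin{cases}H_t(z,a_t^\circ,\theta)&\text{while an audit is running,}\\
\hat H_t(z,\theta)&\text{otherwise.}\end{cases}
\]

For $p\in\mathcal P$ and $t\ge s_\iota$, let $P^\iota_t(p)$ be $\tau^{-r_\iota}$ times the conditional probability of $F_\iota$ given $\mathcal F_t$, when the intensity during the audit is $q_t(a^\circ_t,\theta_t^p)$. Put $\Pi^\iota(p)=P^\iota_{s_\iota}(p)$. With $u_0=s_\iota$, this is the average of
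\begin{equation}\label{eq:Pi}
\prod_{l=1}^{r_\iota}\Big(\min_aq_{i_{l-1}i_l}(u_l,a,\theta^p_{u_l})\Big)\exp\Big(-\int_{u_{l-1}}^{u_l}|q_{i_{l-1}}(s,a_s^\circ,\theta_s^p)|\,ds\Big)
\end{equation}
over the set $\{u_{l-1}<u_l\le u_{l-1}+\tau\text{ for all }l\}$, whose volume is $\tau^{r_\iota}$.

\medskip\noindent\textbf{Step 3: the remainder.}
Define
\begin{align*}
M(p)&=\int_0^{t_{n-1}}\sum_wb_t^w\pi_w(t,\theta_t^p)\,dt,\\
R(p)&=\sum_\iota k_\iota\Pi^\iota(p)-M(p)-\int_0^Tg_t(\theta_t^p)\,dt+\int_0^T(H_t^\circ-\hat H_t)(\zeta_t,\theta_t^p)\,dt .
\end{align*}
The term $M(p)$ may be large. It does not depend on the agent's path, so it will not affect incentives.

For a function $F$ on $\mathcal P\times\Omega$, let $[F]$ be the supremum over $\Omega$ of $\sup_p|F|+\operatorname{Lip}_p(F)$. This norm is submultiplicative. We claim that
\begin{equation}\label{eq:R}
[R]\le C\sigma\qquad\text{if $n$ is large and then $\tau$ is small.}
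\end{equation}

For $\psi\in C^1(\Theta)$ we have $[\psi(\theta_t^p)]\le C\|\psi\|_{C^1}$. Moreover, if $\psi(t,\theta)$ and $\nabla_\theta\psi(t,\theta)$ are continuous, then $t\mapsto\psi(t,\theta_t^p)$ is uniformly continuous for $[\cdot]$. Indeed, its derivative at $p$ in a direction $v$ is
\[
\nabla_\theta\psi(t,\theta_t^p)\cdot\sum_iv_t(i)\varphi_i(t).
\]
The $\varphi_i$ are continuous, the flows $\theta^p$ are equicontinuous, $v_0=0$, and $|v_t-v_s|\le|t-s|\,\|v\|$. So the function and its derivative are equicontinuous in $t$, uniformly over $p\in\mathcal P$ and $\|v\|\le1$.

Applying these facts to \eqref{eq:Pi} gives $[\Pi^\iota(p)-\pi_w(s_\iota,\theta^p_{s_\iota})]\to0$ as $\tau\to0$. Now write
\begin{align*}
R(p)={}&\sum_{j,w}\int_{t_{j-1}}^{t_j}(b^w_t+k^w_t)\big(\Pi^{(j,w)}(p)-\pi_w(t,\theta^p_t)\big)dt
+\int_0^{t_{n-1}}\Big(\sum_wk_t^w\pi_w(t,\theta_t^p)-g_t(\theta_t^p)\Big)dt\\
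&-\int_{t_{n-1}}^Tg_t(\theta^p_t)\,dt+\int_0^T(H_t^\circ-\hat H_t)(\zeta_t,\theta_t^p)\,dt .
\end{align*}
In the first term $|t-s_{(j,w)}|\le2T/n$, so its norm is at most $\sigma$ for $n$ large and $\tau$ small. The second term has norm at most $C\sigma$ by \eqref{eq:approx}. The third has norm at most $C/n$. The fourth has norm at most $C$ times the total length of the windows. This proves \eqref{eq:R}.

\medskip\noindent\textbf{Step 4: the contract.}
Against the flow $\theta^p$, consider the strategy that plays $a_t^\circ$ while an audit is running and $\hat a_t(\zeta_t,\theta_t^p)$ otherwise. By Lemma~\ref{lem:contr}, there is a unique $p^\circ\in\mathcal P$ for which this strategy has marginals $p^\circ$. Call its law $\QQ^\circ$. By \eqref{eq:tv} and Gronwall's lemma, $d_T(\QQ^\circ,\QQ^*)$ is at most $C$ times the total length of the windows. Hence
\begin{equation}\label{eq:conv}
d_T(\QQ^\circ,\QQ^*)\to0\quad\text{and}\quad\theta^{p^\circ}\to\theta^*\text{ uniformly,}\qquad\text{as }\tau\to0 .
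\end{equation}
Define the new payment by
\begin{equation}\label{eq:xi}
U(\xi)=U(\xi^*)+R(p^\circ)+M(p^\circ)-\sum_\iota k_\iota\tau^{-r_\iota}\one_{F_\iota}.
\end{equation}
The right-hand side is a bounded function of the path alone. If $U$ is the identity, this defines a bounded $\xi$.

Under Hypothesis~\ref{h:id}(ii), \eqref{eq:mass} and \eqref{eq:conv} give $M(p^\circ)\le C\sigma$ for small $\tau$. So the right-hand side of \eqref{eq:xi} is at most $U(\xi^*)+C\sigma$. The range of $U$ is an open interval that is unbounded below, and $\xi^*$ is bounded. Hence, for small $\sigma$, the payment $\xi$ is well defined and bounded, and
\begin{equation}\label{eq:upper}
\xi\le\xi^*+\varepsilon/2 .
\end{equation}

\medskip\noindent\textbf{Step 5: the best response to $\theta^p$.}
Let $K_t(v,\theta)=H_t^\circ(\zeta_t+v,\theta)-H^\circ_t(\zeta_t,\theta)$, and let $(D^p,B^p)$ solve
\[
D_t^p=R(p)-R(p^\circ)+\int_t^TK_s(B_s^p,\theta_s^p)\,ds-\int_t^TB_s^p\cdot dN_s .
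\]
We have $K_t(0,\theta)=0$. Also $K_t(v,\theta)-K_t(v',\theta)=\nu\cdot(v-v')$, where $\nu$ is an average of rate vectors. So Lemma~\ref{lem:lin} and \eqref{eq:R} give $|B^p|\le C\sigma$ and $B^{p^\circ}=0$.

The function $\nabla_\theta\hat H$ is uniformly continuous on compact sets. Hence $|\nabla_\theta K_t(v,\theta)|\le\varpi(|v|)$ for $|v|\le C$, with a modulus of continuity $\varpi$ independent of $(\sigma,n,\tau)$. Lemma~\ref{lem:lin}, applied to $D^p-D^{p'}$, yields
\begin{equation}\label{eq:B}
|B_t^p-B_t^{p'}|\le C\big(\sigma+\varpi(C\sigma)\big)\|p-p'\|\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}

Each $P^\iota=P^\iota(p)$ is a martingale for the audit's intensity, and it is constant once the audit has ended. Thus
\[
dP_t^\iota=\Gamma_t^\iota\cdot\big(dN_t-q_t(a_t^\circ,\theta_t^p)\,dt\big),
\]
where $\Gamma^\iota_t(j)$ is the change in $P^\iota$ caused by a jump to $j$. It is zero unless the audit is running. Set
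\begin{align*}
Z_t&=\zeta_t+B_t^p+\sum_\iota k_\iota\Gamma_t^\iota,\\
Y_t&=Y_0^*+M(p)-M(p^\circ)-\int_0^tH_s^\circ(\zeta_s,\theta_s^p)\,ds+\int_0^t\zeta_s\cdot dN_s+D_t^p+\sum_\iota k_\iota\big(P^\iota_{t\vee s_\iota}-\Pi^\iota(p)\big).
\end{align*}
The process $Y$ is adapted, because $M(p)$ is deterministic. It satisfies $dY_t=-H_t^\circ(Z_t,\theta^p_t)dt+Z_t\cdot dN_t$. By the definitions of $g$ and $R$,
\[
Y_0^*-\int_0^TH_s^\circ(\zeta_s,\theta_s^p)\,ds+\int_0^T\zeta_s\cdot dN_s
=-U(\xi^*)+\sum_\iota k_\iota\Pi^\iota(p)-M(p)-R(p).
\]
Together with \eqref{eq:xi}, this gives $Y_T=-U(\xi)$.

We now check that $H_t^\circ(Z_t,\theta_t^p)=\hat H_t(Z_t,\theta_t^p)$. This is clear outside the audits and in passive states. Suppose that the audit $\iota$ is in stage $l$ and that $i_l$ is not passive. The rates are bounded above and below, so $0\le P^\iota_{t-}\le C'\tau^{-l}$. The prescribed jump moves $P^\iota$ to at least $\tau^{-l-1}/C'$, and any other jump moves it to $0$. Here $C'$ may depend on $\sigma$ and $n$, but not on $\tau$ or $p$.

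The stake is bounded below. So the coordinate $Z_t(i_{l+1})$ is positive and of order $\tau^{-l-1}$, while all other coordinates are $O(\tau^{-l})$. The derivative $\partial_aq_{i_li_{l+1}}$ is bounded away from zero, and $\partial_aq$ and $\partial_af$ are bounded. Therefore, for small $\tau$ and all $p$, the derivative $\partial_aH_t(Z_t,a,\theta_t^p)$ has the sign of $\partial_aq_{i_li_{l+1}}$ on all of $A$. The minimizer is then $a_t^\circ$, as required.

Thus $(Y,Z)$ solves the agent's backward equation. By Proposition~\ref{prop:known}, the unique best response to $\theta^p$ plays $a^\circ_t$ during the audits and $\hat a_t(\zeta_t+B_t^p,\theta_t^p)$ at all other times.

\medskip\noindent\textbf{Step 6: conclusion.}
The action $a_t^\circ$ does not depend on $p$. By Hypothesis~\ref{h:reg} and \eqref{eq:B}, the intensities of the best responses satisfy
\[
|\nu_t^p-\nu_t^{p'}|\le C|p_t-p'_t|+C\big(\sigma+\varpi(C\sigma)\big)\|p-p'\| .
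\]
For small $\sigma$, Lemma~\ref{lem:contr} shows that the best response map on $\mathcal P$ is a contraction. Its fixed points are exactly the equilibria, and after one iteration any initial flow has the form $\theta^p$. This proves (a).

Since $B^{p^\circ}=0$, the fixed point is $p^\circ$ and the equilibrium law is $\QQ^\circ$. So (c) follows from \eqref{eq:conv}. At $p=p^\circ$ we have $Y_0=Y_0^*$, so the agent's cost is unchanged.

By \eqref{eq:conv}, the terms of $J_0$ other than the payment converge to their original values as $\tau\to0$. If $U$ is the identity, the expected payment equals the expected running cost minus $\EE[Y_0^*]$. It converges too, because outside the windows the actions converge uniformly. Under Hypothesis~\ref{h:id}(ii) we use \eqref{eq:upper}, \eqref{eq:conv} and the boundedness of $\xi^*$ instead. This proves (b).

Proposition~\ref{prop:known} now gives $V(\kappa)=\widetilde V(\kappa)$. \qed

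\subsection{Proof of Proposition~\ref{prop:generic}}

The perturbation preserves Hypotheses~\ref{h:reg} and \ref{h:str}, and the graph $G_0$. We use Whitney's dimension count. The directed cycles of a strongly connected graph span its cycle space, which has dimension $k=|G_0|-m+1$. Choose $k$ cycles with linearly independent incidence vectors. The logarithms of their perturbed weights form a vector $F(t,\theta)+L\theta$. Here $F$ is $C^2$, and $(v_e)\mapsto L$ is a linear surjection onto $\RR^{k\times d}$.

If injectivity fails, then $L(\theta-\theta')=F(t,\theta')-F(t,\theta)$ for some $t$ and some $\theta\ne\theta'$. These $k$ equations have full rank in $L$. Their solutions $(t,\theta,\theta',L)$ therefore lie in a $C^1$ manifold of dimension $kd+2d+1-k<kd$. Its projection on the space of matrices $L$ is Lebesgue null.

If the differential is not injective, then $Lu=-D_\theta F(t,\theta)u$ for some $(t,\theta)$ and some Euclidean unit vector $u$. The same argument applies, with dimension $kd+2d-k<kd$. \qed

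\section{Proof for Section~\ref{sec:epi}}

\begin{proof}[Proof of Theorem~\ref{th:epi}]
Proposition~\ref{prop:known} applies, since it does not need positive rates. Write $c=c_\lambda$. Every solution of \eqref{eq:ode} satisfies
\[
S_t\ge S_{\min}:=p^0(\sS)e^{-\beta T},\qquad I_t\ge I_{\min}:=p^0(\sI)e^{-(\gamma+\delta)T}.
\]

\medskip\noindent\textbf{Step 1: the lower bound.}
This step follows \cite{CW,ACDL}. In any equilibrium, agents in a state $i\in\{\sE,\sI,\sR\}$ play $\lambda_t^i\wedge1$. Hence $\beta\theta_t=b_tI_t$, and the marginals solve \eqref{eq:ode} with $a_t=\EE^{\alpha,\theta}[\alpha_t\mid X_t=\sS]$. Jensen's inequality and $J\le\kappa$ give $J_0\ge\mathcal I(a,\lambda)-\kappa$. Thus
\[
V(\kappa)\ge\widetilde V(\kappa)\ge\inf\mathcal I-\kappa .
\]
The functional $\mathcal I$ is continuous under bounded convergence in measure of $(a,\lambda)$. So the restriction $\inf\lambda^{\sI}>0$ does not change its infimum, and it remains to prove the second assertion of the theorem.

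\medskip\noindent\textbf{Step 2: the contract.}
We will choose $\mu$, $K_0$ and $n$ large, in this order, and then $\tau$ small. In the rest of the proof, constants $C$ do not depend on these four parameters.

Let $K(t)=K_0e^{\mu(T-t)}$ and $t_j=jT/n$. Let $\Sigma$ be the union of the slots $[t_j,t_j+\tau]$ for $0\le j<n$. Put
\[
k(t)=\frac1\tau\int_{t_j}^{t_{j+1}}K(s)\,ds\quad\text{on the $j$th slot},\qquad k=0\quad\text{off }\Sigma .
\]
The primitive $\int_0^t(k-K)$ vanishes at each $t_j$ and is bounded by $TK(0)/n$. Integrating by parts gives, for absolutely continuous $\psi$ and all $t$,
\begin{equation}\label{eq:kK}
\Big|\int_t^T(k-K)\psi\Big|\le\frac{TK(0)}n\big(\|\psi\|_\infty+\|\dot\psi\|_1\big).
\end{equation}

Let $a^\circ=1$ on $\Sigma$ and $a^\circ=a^*$ elsewhere. Let $p^\circ$ be the corresponding solution of \eqref{eq:ode}. Define $\zeta$ by
\[
b_t\zeta_t=-k(t)\quad\text{on }\Sigma,\qquad b_t\zeta_t=c\,(\lambda_t^{\sS}-a_t^*)/I_t^\circ\quad\text{off }\Sigma .
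\]
Then $|b\zeta|\le C$ off $\Sigma$. Let
\[
h_t(x)=\min_{a\in A}\Big\{\frac c2(\lambda_t^{\sS}-a)^2+ax\Big\}.
\]
This function is $1$-Lipschitz in $x$, and the minimizer is the projection of $\lambda_t^{\sS}-x/c$ on $A$. Put $x_t^\circ=b_tI_t^\circ\zeta_t$. We use the payment \eqref{eq:epixi} with
\[
r_{\sS}(t)=h_t(x_t^\circ),\qquad r_i(t)=\min_Af_i(\cdot\,;\lambda_t)\quad\text{for }i\ne\sS .
\]
Once $\mu,K_0,n$ are fixed, $r$ and $\zeta$ are $O(1/\tau)$, and $\Sigma$ has measure $n\tau$.

\medskip\noindent\textbf{Step 3: best responses.}
Let $I$ be the infected component of any solution of \eqref{eq:ode}, and let $\beta\theta_t=b_tI_t$. We write $\Delta$ for the difference between a quantity and its counterpart marked $\circ$. Let $u$ solve the Lipschitz equation
\begin{equation}\label{eq:u}
\dot u_t=-Qu_t-\Delta h_t\,e_{\sS},\qquad u_T=0,
\end{equation}
where
\[
\Delta h_t=h_t(x_t)-h_t(x_t^\circ),\qquad x_t=b_tI_t(\zeta_t+w_t),\qquad w_t=u_t(\star)-u_t(\sS).
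\]
Comparing drifts and jumps shows that
\[
Y_t=\kappa-\int_0^tr_{X_s}(s)\,ds+\sum_{\text{infection times }s\le t}\zeta_s+u_t(X_t)
\]
solves the agent's backward equation. So the best response in $\sS$ is the projection $a_t$ of $\lambda_t^{\sS}-x_t/c$ on $A$.

Since $\Delta x=b\zeta\,\Delta I+bIw$, Gronwall's lemma gives
\begin{equation}\label{eq:w}
|w_t|\le C\int_t^T\big(1+k(s)\big)|\Delta I_s|\,ds .
\end{equation}
In particular $|w|\le C(T+\int_0^TK)$, a bound that does not depend on $\tau$. On $\Sigma$ we have $x=I(-k+bw)$ and $k\ge K_0T/(n\tau)$. For small $\tau$ it follows that $x\le-c$ on $\Sigma$. Hence, whatever $I$ is,
\begin{equation}\label{eq:slot}
a=a^\circ=1\quad\text{on }\Sigma .
\end{equation}

If $I=I^\circ$, then $u=0$ and $a=a^\circ$. So $a^\circ$ defines an equilibrium. Its cost is $Y_0=\kappa$ for the agent and $\mathcal I(a^\circ,\lambda)-\kappa$ for the principal.

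\medskip\noindent\textbf{Step 4: a duality identity.}
Consider any equilibrium. By Steps 1 and 3, it is given by a solution $(p,u,a)$ of \eqref{eq:ode} and \eqref{eq:u}. Gronwall's lemma in \eqref{eq:ode} gives
\begin{equation}\label{eq:dp}
\|\Delta p\|_\infty+\|\Delta\dot p\|_1\le C\|\Delta a\|_2 .
\end{equation}
As in the uniqueness proof of Lasry and Lions \cite{LL}, we differentiate $\Delta p_t\cdot u_t$, which vanishes at $t=0$ and at $t=T$. The terms containing $Q$ cancel, and we obtain
\[
0=\int_0^T\Big(bw\,(aSI-a^\circ S^\circ I^\circ)-\Delta S\,\Delta h\Big)dt .
\]
Substituting $bIw=\Delta x-b\zeta\Delta I$ and rearranging yields
\[
\int_0^T\Big(S(\Delta h-a\Delta x)+S^\circ(a^\circ\Delta x-\Delta h)+b\zeta\,\Delta I\,(aS-a^\circ S^\circ)\Big)dt=\int_0^Tb\,a^\circ S^\circ w\,\Delta I\,dt .
\]
By strong convexity,
\[
\Delta h-a\Delta x=\frac c2(\lambda^{\sS}-a)^2+ax^\circ-h(x^\circ)\ge\frac c2(\Delta a)^2 ,
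\]
and in the same way $a^\circ\Delta x-\Delta h\ge\frac c2(\Delta a)^2$. On $\Sigma$, the third term equals $-k\,\Delta I\,\Delta S$ by \eqref{eq:slot}. Off $\Sigma$, its absolute value is at most $C|\Delta I|(|\Delta S|+|\Delta a|)$.

We bound $w$ by \eqref{eq:w}. We then replace $k$ by $K$, using \eqref{eq:kK} with $\psi=\Delta I\Delta S$ and with $\psi=|\Delta I|$. With \eqref{eq:dp}, this gives
\begin{equation}\label{eq:key}
\begin{aligned}
cS_{\min}\|\Delta a\|_2^2-\int_0^TK\,\Delta I\,\Delta S\,dt
\le{}&C\|\Delta I\|_2\|\Delta a\|_2+\frac{CK(0)}n\|\Delta a\|_2^2\\
&+C\int_0^T|\Delta I_t|\int_t^TK(s)|\Delta I_s|\,ds\,dt .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 5: uniqueness.}
We first show that
\begin{equation}\label{eq:pass}
-\int_0^TK\,\Delta I\,\Delta S\,dt\ge\int_0^TK(\Delta I)^2dt .
\end{equation}
The weight $K$ is positive and decreasing. So $\int_0^TKv(\dot v+\varrho v)\,dt\ge0$ whenever $v_0=0$ and $\varrho\ge0$. We have $-\Delta S=\Delta I+\Delta E+\Delta R+\Delta D$, where $E$ and $D$ are absent in the SIR model. The equations
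\[
\epsilon\,\Delta E=\Delta\dot I+(\gamma+\delta)\Delta I,\qquad\gamma\,\Delta I=\Delta\dot R+\eta\,\Delta R,\qquad\delta\,\Delta I=\Delta\dot D
\]
show that $\int K\Delta I\Delta E$, $\int K\Delta I\Delta R$ and $\int K\Delta I\Delta D$ are nonnegative. (Only the second equation is needed for SIR, and $\Delta D=0$ if $\delta=0$.) This proves \eqref{eq:pass}.

Next, $K(s)=\sqrt{K(t)K(s)}\,e^{-\mu(s-t)/2}$. By Young's convolution inequality, the double integral in \eqref{eq:key} is at most $\frac2\mu\int_0^TK(\Delta I)^2$. Since $K\ge K_0$, we also have
\[
C\|\Delta I\|_2\|\Delta a\|_2\le\frac12\int_0^TK(\Delta I)^2dt+\frac{C^2}{2K_0}\|\Delta a\|_2^2 .
\]
Take $\mu=4C$, with $C$ the constant in \eqref{eq:key}. Then \eqref{eq:key} and \eqref{eq:pass} give
\[
cS_{\min}\|\Delta a\|_2^2\le\Big(\frac{C^2}{2K_0}+\frac{CK_0e^{\mu T}}n\Big)\|\Delta a\|_2^2 .
\]
Choose $K_0$, and then $n$, so that the bracket is smaller than $cS_{\min}$. Then $a=a^\circ$ a.e.\ and $p=p^\circ$. The equilibrium is therefore unique.
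\end{proof}

\end{document}
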